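\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.6cm]{geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\title{Minimax estimation of the Pareto index\\ from pooled truncated samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Beirlant, Fraga Alves, Gomes and Meerschaert (2014) showed that the index of a
Pareto-type distribution can be estimated when the data are truncated at one unknown
high point. Data pooled over regions or portfolios can carry many truncation points,
and we determine how far their conclusion extends. The sample comes from a mixture of
$N$ truncations of one parent distribution, without labels. The parent is strict
Pareto or satisfies a known second order bound, and at least half of the population
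has truncation odds at most $D$. We find the minimax risk for the index up to constant
factors, for all $N$, $D$ and sample sizes $n$. One estimator attains it without
knowing $N$ or $D$. For a strict Pareto parent and fixed $D>0$, uniformly consistent
estimation is possible if and only if $N=o(n^{1/3}(\log n)^{5/3})$. When the list of
truncation points is known, the condition becomes $N=o(n^{1/2})$. For $N=1$ the lower
bound shows that the order of accuracy obtained by Beirlant {\it et al.} cannot be
improved uniformly over the model.
\end{abstract}

\section{Introduction}

Let $W>1$ have a Pareto-type distribution function $F$ with index $\alpha>0$.
Truncation at $T\in(1,\infty]$ replaces $F$ by
\begin{equation}
F_T(x)=\min\{F(x)/F(T),1\},
\label{trunc}
\end{equation}
and its severity is measured by the odds $D_T=(1-F(T))/F(T)$. For a strict Pareto
parent, Aban {\it et al.} (2006) obtained the conditional maximum likelihood estimator
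of $\alpha$ from the $k+1$ largest observations. It solves
\begin{equation}
H_{k,n}=\frac1\alpha+\frac{R_{k,n}^{\alpha}\log R_{k,n}}{1-R_{k,n}^{\alpha}},
\label{AMP}
\end{equation}
where $H_{k,n}$ is the Hill (1975) statistic and $R_{k,n}=X_{n-k,n}/X_{n,n}$.
Beirlant {\it et al.} (2014, 2016) derived its asymptotic distribution for Pareto-type
parents as $T\to\infty$, and concluded that it can be used whether or not truncation is
present. Beirlant {\it et al.} (2017) treated other domains of attraction. Related
models appear in Chakrabarty and Samorodnitsky (2012) and Zou {\it et al.} (2017).

\medskip
In \eqref{trunc} all observations share one value of $T$. The earthquake data in
Beirlant {\it et al.} (2014), however, come from many zones, and those authors name
the use of geographical information as an open direction. Zones can have the same
index and different physical bounds. The pooled distribution is then not of the form
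\eqref{trunc}, as Raschke (2014) points out for earthquake magnitudes. Kroupa and
Weidner (2003) observed for stellar masses that such pooling steepens a power law. Two
zones already suffice to bias \eqref{AMP}. Suppose half of a strict Pareto population
is untruncated, and the other half is truncated at a fixed multiple, larger than one,
of the threshold. Then $R_{k,n}\to0$, while $H_{k,n}$ has a limit below $1/\alpha$.

\medskip
We ask how well any estimator can do in this situation. We observe independent
$X_1,\dots,X_n$ with distribution function
\begin{equation}
\sum_{j=1}^N\eta_jF_{T_j},\qquad \eta_j\ge0,\quad \sum_{j=1}^N\eta_j=1,\quad
\sum_{j:\,D_{T_j}\le D}\eta_j\ge\frac12,
\label{mix}
\end{equation}
where $D\in[0,1]$. The weights, the truncation points and the zone of each observation
are unknown. The last condition says that half of the population sees the parent up to
odds $D$. The other truncation points are unrestricted. For $N=1$ this is model
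\eqref{trunc} with $D_T\le D$.

To specify the parent, fix $0<\alpha_-<\alpha_+<\infty$, $A>0$ and
$\beta\in(0,\infty]$. We assume that $\log W$ has a positive, locally absolutely
continuous density $g$ on $[0,\infty)$, and that for some
$\alpha\in[\alpha_-,\alpha_+]$ the local index $\alpha(y)=-g'(y)/g(y)$ satisfies
\begin{equation}
|\alpha(y)-\alpha|\le Ae^{-\alpha\beta y}\quad\mbox{for almost all }y>0.
\label{second}
\end{equation}
Here $-\alpha\beta$ plays the role of the second order parameter $\rho^*$ of Beirlant
{\it et al.} (2014). Their Burr$(\alpha,\rho)$ example, conditioned on $W>1$, satisfies
\eqref{second} with $\beta=-\rho$ and $A=\alpha(1+\beta)$. The value $\beta=\infty$
stands for the strict Pareto distribution, and then we read $1/\beta=0$ and
$D^\beta=0$.

Let $\mathcal P(N,D)$ be the model \eqref{mix}--\eqref{second}. Our subject is the
minimax risk
\[
\mathcal R_n(N,D)=\inf_{\hat\alpha}\sup_{\mathcal P(N,D)}
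\{\EE(\hat\alpha-\alpha)^2\}^{1/2}.
\]
We write $\mathcal R_n^*(N,D)$ for the same quantity when the estimator may use the
list $T_1,\dots,T_N$. Positive constants $c,C,C_1,\dots$, and those implied by
$\asymp$, depend only on $\alpha_-,\alpha_+,A,\beta$.

\medskip
Without truncation the optimal rate $n^{-\beta/(2\beta+1)}$ is due to Hall and Welsh
(1984); see Drees (2001), Novak (2014) and Carpentier and Kim (2015) for refinements.
We know of no earlier risk bounds for \eqref{mix}. The closest result in method is that
of Carpentier {\it et al.} (2021). They estimate the smallest of $m$ Gaussian means when
half of the means equal that minimum, and obtain the rate $(\log m)^{-3/2}$ from
empirical Laplace transforms, Chebyshev polynomials and moment matching. We borrow their
idea of extrapolating a Laplace transform, and the first of our three rates has the same
logarithmic factor. Moment matching for lower bounds goes back to Lepski {\it et al.}
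(1999). Our second rate, which decides consistency, calls for an additional device: a
Laplace functional that combines all spatial scales in one bounded analytic function.

\medskip
Section 2 constructs the estimator. Section 3 states the minimax rates, and Section 4
describes the example behind the lower bound. The proofs are completed in the
Appendices.

\section{Statistical methods for pooled truncated samples}

Replacing $X$ by a fixed power of $X$ rescales $\alpha$ and $A$, and leaves $\beta$,
$N$ and $D$ unchanged. We may therefore take $\alpha_+=1/4$ throughout. The density of
$Y=\log X$ is
\[
p(y)=g(y)S(y),\qquad S(y)=\sum_{j=1}^N\frac{\eta_j}{F(T_j)}\,1\{y<\log T_j\}.
\]
Thus $\log p$ has slope close to $-\alpha$ between at most $N$ downward jumps. By
\eqref{second}, $g(y)\asymp e^{-\alpha y}$, so that $S(1)\le1/F(e)\le C$, and
$D_T\le D$ implies $T^{-\alpha}\le CD$. Hence for some $C_1\ge1$
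\begin{equation}
p(y)\le g(y)S(1)\le C_1e^{-\alpha y}\ \mbox{ if }y\ge1,\qquad
p(y)\ge C_1^{-1}e^{-\alpha y}\ \mbox{ if }e^{-\alpha y}>C_1D .
\label{pbounds}
\end{equation}
For $\beta=\infty$ the lower bound also holds for all $y\le2$, because $D_T\le1$
forces $\log T\ge4\log2$.

The estimator is built from tests. Given $a\in[\alpha_-,\alpha_+]$ and
$0<\delta\le1/4$, we test
\[
H_0:\ \alpha-2\delta\le a\le\alpha\qquad\mbox{against}\qquad
H_1:\ \alpha+\delta\le a\le\alpha+2\delta .
\]

\medskip\noindent
{\it Reduction to the sign of a measure.} We use the data in the window $(u,u+1)$,
and put
\[
u=1+\frac{\log(K_0/\delta)}{a\beta},\qquad k=n\delta^{1/\beta},\qquad b=a-\delta/2 .
\]
Under both hypotheses $\delta^{\alpha/a}\asymp\delta$, so
$Ae^{-\alpha\beta u}\le CK_0^{-\alpha_-/\alpha_+}\delta$ for $K_0\ge1$. Fix $K_0$ so
large that $|\alpha(y)-\alpha|\le\delta/4$ on the window. Then also
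$e^{-\alpha u}\asymp\delta^{1/\beta}$.

Draw 15 independent Poisson numbers with mean $n/30$ and form disjoint subsamples of
these sizes. Outside an event of probability at most $e^{-cn}$ there are enough
observations; on that event our estimate will be $\alpha_+$. Each subsample, shifted by
$u$, gives a Poisson process $\Pi$ on $(0,1)$ with intensity $kq$, where
$q(y)=p(u+y)/(30\delta^{1/\beta})$. Consider the signed measure
\begin{equation}
\mu(dy)=-dq(y)-bq(y)\,dy .
\label{mu}
\end{equation}
It equals $\mu_+(dy)+(\alpha(u+y)-b)q(y)\,dy$, where $\mu_+\ge0$ is carried by the
jumps of $q$. By \eqref{pbounds} there is a constant $\Gamma\ge1$ such that
$q\le\Gamma$ and the following holds. Under $H_0$,
\begin{equation}
\mu\ge0 .
\label{null}
\end{equation}
Under $H_1$, if $\delta\ge CD^\beta$ and $B\ge N$,
\begin{equation}
\begin{gathered}
\mu(dy)=\mu_+(dy)-\sigma(y)\,dy,\qquad \delta/\Gamma\le\sigma\le\Gamma\delta,\\
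\mu_+\ge0\mbox{ is carried by at most $B$ points and has mass at most }\Gamma .
\end{gathered}
\label{alt}
\end{equation}

\medskip\noindent
{\it The main test.} For a large integer $B$ set
\[
K=4\Gamma^2,\quad d=\Big\lfloor\frac{\log B}{12}\Big\rfloor,\quad s_*=\frac{d^2}{K},
\quad h=\frac1{32B},\quad w=h\max\Big\{1,\frac{\delta d^2}{24K^3}\Big\}.
\]
With $\tau(y)=\min\{1,(|y|-h)_+/w\}$, define for complex $s$ with ${\rm Re}\,s>0$
\begin{equation}
\phi_s(y)=\theta\,\frac{s\,(1-\tau(y))}{1+(s/d)^2\,\tau(y)^{2/3}},
\label{kernel}
\end{equation}
where $\theta>0$ is determined by $\delta\int\phi_{s_*}=4\Gamma$. Let
\begin{equation}
\Psi(s)=2\int_{1/4}^{3/4}\exp\Big\{-\int\phi_s(y-z)\,
\big(\mu(dy)+\Gamma\delta\,dy\big)\Big\}\,dz .
\label{Psi}
\end{equation}
The kernel \eqref{kernel} has three useful properties. For $0<s\le d$ it is spread
over a width $w$, which makes $\Psi(s)$ estimable. At $s=s_*$ it has a high plateau of
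width $2h$ that fits between the atoms of $\mu_+$, so that $\Psi(s_*)$ separates
\eqref{null} from \eqref{alt}. Finally ${\rm Re}\,\phi_s\ge0$, so that $\Psi$ is a
bounded analytic function and can be extrapolated from small $s$ to $s_*$.

For $s=1,\dots,d$ put $f_s=\phi_s'-b\phi_s$ and
\[
U_s(z)=e^{-\Gamma\delta\int\phi_s}\prod_{y\in\Pi}\Big(1-\frac{f_s(y-z)}{k}\Big),
\qquad \hat\Psi(s)=2\int_{1/4}^{3/4}U_s(z)\,dz .
\]
With $\mathcal B(s)=\prod_{j=1}^d(s-j)/(s+j)$, the test rejects when
\begin{equation}
\sum_{j=1}^d\nu_j\hat\Psi(j)>5e^{-K},\qquad
\nu_j=\frac{2s_*\,\mathcal B(s_*)}{(s_*^2-j^2)\,\mathcal B'(j)} .
\label{test}
\end{equation}

\begin{prop}\label{prop1}
There are positive $B_0$, $c_*$, $C$, depending only on $\Gamma$, with the following
property. Let $\Pi$ be a Poisson process on $(0,1)$ with intensity $kq$, where
$0\le q\le\Gamma$ has bounded variation. Let $|b|\le1$, $0<\delta\le1$, $B\ge B_0$ and
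\begin{equation}
B^3\le c_*\,k\,\max\{\delta^2\log^3(eB),\ \delta^3\log^5(eB)\}.
\label{budget}
\end{equation}
Then \eqref{test} has probability at most $CB^{-1/2}$ under \eqref{null}, and at least
$1-CB^{-1/2}$ under \eqref{alt}.
\end{prop}

We take for $B$ the largest integer satisfying \eqref{budget}, and use only
$\delta\ge\delta_*:=C_*n^{-1/(2+1/\beta)}$. Since then
$k\delta^2\ge C_*^2(\delta/\delta_*)^2$, a large $C_*\ge1$ ensures
\begin{equation}
B\ge B_0(\delta/\delta_*)^{2/3}.
\label{Blarge}
\end{equation}

\medskip\noindent
{\it The estimator.} Let $y_\delta=\{1+\log(4C_1^2)\}/\delta$. We say that $a$ is
{\it rejected at accuracy $\delta$} if at least one of the following occurs:
\begin{enumerate}[(i)]
\item \eqref{test} holds in at least 8 of the 15 subsamples;
\item $y_\delta\le\log n$, and more than $2C_1ne^{-ay_\delta}$ of $Y_1,\dots,Y_n$ lie
in $[y_\delta,y_\delta+1]$.
\end{enumerate}
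The tests are combined by a binary search, in the manner of Donoho and Liu (1991). Put
$\delta_j=2^{-j}$ and $\hat\alpha_3=1/4$. For $j=4,5,\dots$, as long as
$\delta_j\ge\delta_*$, test at accuracy $\delta_j$ those of
$\hat\alpha_{j-1}-\delta_j$ and $\hat\alpha_{j-1}-2\delta_j$ that are at least
$\alpha_-$. Let $\hat\alpha_j$ be the smallest rejected value, or $\hat\alpha_{j-1}$
if none is rejected. The last value obtained is the estimator $\hat\alpha$. It depends
on $\alpha_\pm$, $A$ and $\beta$, but not on $N$ or $D$. Averaging over the auxiliary
Poisson numbers removes the randomization without increasing the mean squared error.

\section{Minimax rates for the Pareto index}

Write $L=\log(eN)$ and
\[
r_1=\Big(\frac{N^3}{nL^3}\Big)^{1/(2+1/\beta)},\qquad
r_2=\Big(\frac{N^3}{nL^5}\Big)^{1/(3+1/\beta)},\qquad
r_3=\frac1{\log(e\min\{n,1/D\})}.
\]

\begin{thm}\label{theo1}
For all $n\ge1$, $N\ge1$ and $D\in[0,1]$,
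\[
\mathcal R_n(N,D)\asymp D^\beta+\min\{r_1,r_2,r_3\}.
\]
The estimator $\hat\alpha$ of Section 2 attains this order for all $N$ and $D$
simultaneously.
\end{thm}

\begin{thm}\label{theo2}
Let $r_0=(N^2/n)^{1/(2+1/\beta)}$. For all $n\ge1$, $N\ge1$ and $D\in[0,1]$,
\[
\mathcal R_n^*(N,D)\asymp D^\beta+\min\{r_0,r_3\}.
\]
\end{thm}

If $\beta=\infty$ and $D>0$ is fixed, then $D^\beta=0$ and $r_3$ stays away from zero.
Thus $\mathcal R_n\to0$ exactly when $N^3/(nL^5)\to0$, and we obtain the following.

\begin{cor}\label{cor1}
Let the parent be strict Pareto, let $D\in(0,1]$ be fixed, and let $N=N_n$. Then
\begin{enumerate}[(a)]
\item $\mathcal R_n(N,D)\to0$ if and only if $N=o\big(n^{1/3}(\log n)^{5/3}\big)$;
\item $\mathcal R_n^*(N,D)\to0$ if and only if $N=o\big(n^{1/2}\big)$.
\end{enumerate}
\end{cor}

\noindent
{\bf Remark 1.} For $N=1$ and $\beta<\infty$ both risks have order
$n^{-\beta/(2\beta+1)}+D^\beta$. Parts (b) and (c) of Theorem 1 in Beirlant
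{\it et al.} (2014) give this order for \eqref{AMP} in the cases they cover, when their
bias function is $O(x^{-\alpha\beta})$ and
$k\asymp\max\{nD_T,n^{2\beta/(2\beta+1)}\}$. No estimator improves on it uniformly over
\eqref{second}, even if $T$ is known. The same order remains attainable with any bounded
number of truncation points.

\medskip\noindent
{\bf Remark 2.} One has $r_1\le r_2$ exactly when $r_1\le L^{-2}$. In the regime of
$r_1$, pooling divides the effective sample size by $(N/L)^3$, against $N^2$ for known
truncation points. For example, let $\beta<\infty$, $D\le1/n$ and $N\asymp n^\kappa$.
The minimax risk has order $(n^{1-3\kappa}\log^3n)^{-\beta/(2\beta+1)}$ for fixed
$0<\kappa<1/3$, and order $1/\log n$ for fixed $\kappa>1/3$.

\medskip\noindent
{\bf Remark 3.} The rate $r_3$ is attained by the counts in (ii), which use only the
bounds \eqref{pbounds}. Once $r_3$ is the smallest of the three rates, the fact that
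$S$ is a step function is of no further help.

\section{A least favourable example}

The lower bound uses two random collections of truncation points that hide a difference
$\delta$ between two indices. A regular staircase can imitate an extra slope, but this
gives only the rate $r_0$. Instead we place random jumps under both indices.

Fix $d\ge1$ and the nodes $x_0=1/4$ and $x_l=l^2$, $l=1,\dots,d$. By Lagrange
interpolation, every polynomial $Q$ of degree at most $d$ satisfies
\begin{equation}
Q(0)=\sum_{l=0}^d\omega_lQ(x_l),
\label{lagrange}
\end{equation}
where
\[
\omega_0=\prod_{l=1}^d\Big(1-\frac1{4l^2}\Big)^{-1},\qquad
\omega_l=\frac{2(-1)^l}{4l^2-1}\,\frac{(d!)^2}{(d-l)!\,(d+l)!}\quad(l\ge1).
\]
Given $\delta>0$ and $0<M\le1$, put $\epsilon=M/(8d^2)$. For $i=0,1$ let $Z_i$ be the
increasing L\'evy process with drift $i\delta$ which, for each $l\equiv i\pmod2$,
\begin{equation}
\mbox{jumps by }-\log(1-\epsilon x_l)\mbox{ at rate }
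\frac{\delta|\omega_l|}{\epsilon x_l}.
\label{levy}
\end{equation}
Multiplying the density of $Y$ by $e^{-Z_0}$ inserts truncation points and keeps the
index. Multiplying it by $e^{-Z_1}$ inserts other truncation points and raises the
index by $\delta$. On a short cell the two operations are almost indistinguishable.
Recall that a Cox process is a Poisson process with a random intensity.

\begin{prop}\label{prop2}
Let $w>0$ and $14\delta w\le M\le1$.
\begin{enumerate}[(a)]
\item For $i=0,1$, $\PP(Z_i(w)>M)\le e^{-d}$, and the expected number of jumps of
$Z_i$ in $[0,w]$ is at most $64\delta wd^2/M$.
\item Let $\lambda_*$ be an intensity on $[0,w]$ whose mass $\Lambda$ satisfies
$\Lambda M^2\le d/e^3$. Then the Cox processes with intensities $\lambda_*e^{-Z_0}$
and $\lambda_*e^{-Z_1}$ are at total variation distance at most $e^{-d}$.
\end{enumerate}
\end{prop}

At the end of the cell we insert one more truncation point, with a jump $M-Z_i(w)$ in
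the log-density. The next cell then starts from a fixed level, which makes the cells
independent. In Appendix 3 we cover the tail with at most $N$ such cells and take
$d\asymp\log N$.

\section{Conclusion}

We have determined how the estimation of a Pareto index deteriorates when one truncation
point is replaced by many. In the model \eqref{mix}--\eqref{second}:
\begin{itemize}
\item With one truncation point, or boundedly many, the minimax rate is
$n^{-1/(2+1/\beta)}+D^\beta$, and knowing the points does not improve it.
\item For general $N$ the rate is $D^\beta+\min\{r_1,r_2,r_3\}$, and neither $N$ nor
$D$ has to be known.
\item For a strict Pareto parent and fixed $D>0$, uniform consistency ends at
$N\asymp n^{1/3}(\log n)^{5/3}$ for unknown truncation points, and at
$N\asymp n^{1/2}$ for known ones.
\end{itemize}
The constants in Section 2 are very large. That estimator serves to show that the lower
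bound is sharp, and is not proposed for data analysis. A practical version, adaptation
to $\beta$, and the gain from observing zone labels remain to be studied.

\section*{Appendix 1. Proof of Proposition \ref{prop1}}

Note that $h\le w\le d^2/(32B)$. Take $B_0$ so large that $d\ge2K$ and $w<1/8$. Then
$s_*\ge2d$, and for $z\in[1/4,3/4]$ the function $\phi_s(\cdot-z)$ is supported in
$[z-2w,z+2w]\subset(0,1)$. Since $\phi_{s_*}=\theta s_*$ on $[-h,h]$,
\begin{equation}
\theta\le\bar\theta:=\frac{2\Gamma}{\delta hs_*}=\frac{64\Gamma KB}{\delta d^2},
\qquad\mbox{and}\qquad w=\max\Big\{h,\frac1{48\Gamma K\bar\theta}\Big\}.
\label{theta}
\end{equation}

\medskip\noindent
{\it Separation at $s_*$.} We have $\Gamma\delta\int\phi_{s_*}=K$, so
$\Psi(s_*)\le e^{-K}$ under \eqref{null}.

Under \eqref{alt}, let $z$ be uniform on $[1/4,3/4]$. It lies within $2h$ of an atom of
$\mu_+$ with probability at most $8hB=1/4$. If $w=h$, then
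$\int\phi_{s_*}(y-z)\mu_+(dy)=0$ for all other $z$. If $w>h$, we use that
$\phi_{s_*}\le\theta K\tau^{-2/3}$ for $h<|y|<h+w$. This gives
$\int_{|y|>h}\phi_{s_*}\le6\theta Kw$ and, by \eqref{theta},
\[
\EE\int_{|y-z|>h}\phi_{s_*}(y-z)\,\mu_+(dy)\le12\Gamma K\theta w\le1/4 .
\]
In both cases, by Markov's inequality, $\int\phi_{s_*}(y-z)\mu_+(dy)\le1$ with
probability at least $1/2$. Also
$\int\phi_{s_*}(y-z)\sigma(y)\,dy\ge(\delta/\Gamma)\int\phi_{s_*}=4$. Hence
$\Psi(s_*)\ge\frac12e^{3-K}\ge10e^{-K}$ under \eqref{alt}.

\medskip\noindent
{\it Extrapolation.} Since $\phi_s=\theta(1-\tau)/(s^{-1}+sd^{-2}\tau^{2/3})$, we have
${\rm Re}\,\phi_s\ge0$ for ${\rm Re}\,s>0$. Moreover $\phi_s(y)$ is analytic in $s$ and
locally bounded, uniformly in $y$. The measure $\mu+\Gamma\delta\,dy$ is finite and
nonnegative under both \eqref{null} and \eqref{alt}. Thus $\Psi$ is analytic in the
right half-plane, with $|\Psi|\le1$.

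We now use the classical interpolation argument with a Blaschke product. For
$\varepsilon>0$, integrate
\[
\frac{\Psi(s+\varepsilon)}{\mathcal B(s)}\,\frac{2s_*}{s^2-s_*^2}
\]
along the imaginary axis, closed by a large half-circle. As $|\mathcal B|=1$ on the
axis, the sum of the residues at $s_*,1,\dots,d$ has modulus at most
$(2\pi)^{-1}\int2s_*(t^2+s_*^2)^{-1}dt=1$. Letting $\varepsilon\downarrow0$ gives
\[
\Big|\Psi(s_*)-\sum_{j=1}^d\nu_j\Psi(j)\Big|\le\mathcal B(s_*)
\le\exp\Big(-\frac2{s_*}\sum_{j=1}^dj\Big)\le e^{-K}.
\]
So $\sum\nu_j\Psi(j)$ is at most $2e^{-K}$ under \eqref{null} and at least $9e^{-K}$
under \eqref{alt}. Furthermore $1/|\mathcal B'(j)|=j\binom{d+j}{j}\binom dj$ and
$2s_*/(s_*^2-j^2)\le4/(3d)$, whence $\sum|\nu_j|\le2\cdot8^d$.

\medskip\noindent
{\it Stochastic error.} Let $s\in\{1,\dots,d\}$. The function $\phi_s$ is absolutely
continuous, so integration by parts in \eqref{mu} gives
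$\int\phi_s(y-z)\mu(dy)=\int f_s(y-z)q(y)\,dy$. The formula
$\EE\prod_{y\in\Pi}(1+\varphi(y))=\exp\int\varphi\,kq$ then shows that $\EE U_s(z)$ is
the integrand in \eqref{Psi}. In particular $\EE\hat\Psi(s)=\Psi(s)$. The same formula
gives
\[
\EE U_s(z)^2=(\EE U_s(z))^2\exp\Big\{\frac1k\int f_s(y-z)^2q(y)\,dy\Big\}
\le\exp\Big\{\frac\Gamma k\int f_s^2\Big\}.
\]
We have $|\phi_s|\le\theta d$. Also $|\phi_s'|\le2\theta d\,w^{-1}\tau^{-1/3}$ where
$0<\tau<1$, and $\phi_s'=0$ almost everywhere else. Therefore
\[
\int f_s^2\le2\theta^2d^2(24/w+4w)\le50\,\theta^2d^2/w .
\]
The two lower bounds on $w$ in \eqref{theta} now yield
\[
\frac\Gamma k\int f_s^2\le Cd\,\min\Big\{\frac{B^3}{k\delta^2d^3},\
\frac{B^3}{k\delta^3d^5}\Big\}\le d,
\]
by \eqref{budget} with $c_*$ small. The variables $U_s(z)$ and $U_s(z')$ are
independent when $|z-z'|>4w$, so ${\rm Var}\,\hat\Psi(s)\le16we^d$. Since
$\log(64e)/12<0.43$,
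\[
{\rm Var}\sum_{j=1}^d\nu_j\hat\Psi(j)\le64\,w\,(64e)^d\le2d^2B^{-0.57}\le CB^{-1/2}.
\]
The test errs only if this sum deviates from its mean by at least $3e^{-K}$, and
Chebyshev's inequality completes the proof. \qed

\section*{Appendix 2. Proof of Proposition \ref{prop2}}

(a) By Wallis' product, $\omega_0\le\pi/2$. For $l\ge1$,
\[
\frac{(d!)^2}{(d-l)!\,(d+l)!}=\prod_{j=1}^l\Big(1-\frac{2j-1}{d+j}\Big)
\le e^{-l^2/(2d)} .
\]
As $\sum_{l\ge1}2/(4l^2-1)=1$, it follows that
\[
\sum_{l=0}^d|\omega_l|e^{x_l/(2d)}\le\frac\pi2e^{1/8}+1<3,\qquad
\sum_{l=0}^d\frac{|\omega_l|}{x_l}\le2\pi+1<8 .
\]
The second bound shows that the total jump rate is at most
$8\delta/\epsilon=64\delta d^2/M$. The jump sizes in \eqref{levy} are at most
$2\epsilon x_l$, because $\epsilon x_l\le1/8$. With $s=2d/M=1/(4d\epsilon)$ we obtain
\begin{equation}
\log\EE e^{sZ_i(w)}\le\delta w\Big\{s+\sum_{l=0}^d\frac{|\omega_l|}{\epsilon x_l}
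\big(e^{x_l/(2d)}-1\big)\Big\}\le7\delta ws\le d .
\label{mgf}
\end{equation}
Markov's inequality gives $\PP(Z_i(w)>M)\le e^{d-2d}$.

\medskip\noindent
(b) Write $\EE e^{-jZ_i(y)}=e^{-y\psi_i(j)}$. For $1\le j\le d$ the function
$Q(x)=\{1-(1-\epsilon x)^j\}/(\epsilon x)$ is a polynomial of degree $j-1$ with
$Q(0)=j$. The sign of $\omega_l$ is $(-1)^l$, so \eqref{lagrange} gives
\[
\psi_0(j)-\psi_1(j)=\delta\Big\{\sum_{l=0}^d\omega_lQ(x_l)-Q(0)\Big\}=0 .
\]
For $0=y_0\le y_1\le\dots\le y_j$, independence of the increments yields
\[
\EE\prod_{m=1}^je^{-Z_i(y_m)}
=\exp\Big\{-\sum_{m=1}^j(y_m-y_{m-1})\,\psi_i(j-m+1)\Big\}.
\]
Hence the mixed moments of $f=e^{-Z_i}-1$ up to order $d$ do not depend on $i$.

Fix a path $f$, and for $t\in[0,1]$ let $P_t$ be the law of a Poisson process $\Pi$
with intensity $(1+tf)\lambda_*$. Its density with respect to $P_0$ is
\[
\ell_f(t)=e^{-t\int f\lambda_*}\prod_{y\in\Pi}(1+tf(y)),
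\]
which extends to an entire function of $t$. For complex $\zeta$, the product formula
for Poisson processes gives
\[
\int\Big|\frac{\ell_f(t+\zeta)}{\ell_f(t)}\Big|^2dP_t=e^{|\zeta|^2v_t},\qquad
v_t=\int\frac{f^2}{1+tf}\,\lambda_*\le v:=\Lambda Z_i(w)^2e^{Z_i(w)} .
\]
Average over the argument of $\zeta$ and compare the coefficients of $|\zeta|^{2d}$.
This shows that $\int(\ell_f^{(d)}(t)/\ell_f(t))^2dP_t=d!\,v_t^d$. By the
Cauchy--Schwarz inequality, $\int|\ell_f^{(d)}(t)|\,dP_0\le(d!\,v^d)^{1/2}$. Taylor's
formula with integral remainder now gives
\begin{equation}
\int\Big|\ell_f(1)-\sum_{j<d}\frac{\ell_f^{(j)}(0)}{j!}\Big|\,dP_0
\le\frac{v^{d/2}}{\sqrt{d!}} .
\label{taylor}
\end{equation}
For a fixed point configuration, $\ell_f^{(j)}(0)$ is a linear combination of integrals
of products of $j$ values of $f$. The average over $f$ of the Taylor polynomial in
\eqref{taylor} is therefore the same for $i=0$ and $i=1$.

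From $x\le e^{x-1}$ and $M\le1$ we get
$v^{d/2}\le(\Lambda M^2)^{d/2}e^{-d}e^{2dZ_i(w)/M}$. By \eqref{mgf} its expectation is
at most $(\Lambda M^2)^{d/2}$. Averaging \eqref{taylor} over $f$ for both values of
$i$ bounds the total variation distance by
\[
(\Lambda M^2)^{d/2}/\sqrt{d!}\le(e\Lambda M^2/d)^{d/2}\le e^{-d},
\]
as claimed. \qed

\section*{Appendix 3. Proofs of Theorems \ref{theo1} and \ref{theo2}}

{\bf Upper bound in Theorem \ref{theo1}.}
Let $r=D^\beta+\min\{r_1,r_2,r_3\}$. Since $N^3/L^5\ge c$ and $r_3\ge1/\log(en)$, we
have $n^{-1/2}\le\delta_*\le Cr$. We analyse the subsamples as if they were drawn from
an infinite sequence, so that they are exactly independent Poisson processes. This
changes the mean squared error by at most $e^{-cn}\le Cr^2$.

We first show that, for a large constant $C_2$ and all $\delta\in[\delta_*,1/4]$, the
test at accuracy $\delta$ satisfies
\begin{equation}
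\PP(\mbox{error})\le C(\delta_*/\delta)^{8/3}\quad
\mbox{under $H_0$, and also under $H_1$ if }\delta\ge C_2r .
\label{errors}
\end{equation}
By Proposition \ref{prop1} and \eqref{Blarge}, the majority vote (i) errs under
\eqref{null} or \eqref{alt} with probability at most
$2^{15}(CB^{-1/2})^8\le C(\delta_*/\delta)^{8/3}$. If
$\delta\ge C_2(D^\beta+\min\{r_1,r_2\})$, then the integer $N$ satisfies
\eqref{budget}. Thus $B\ge N$, and $H_1$ implies \eqref{alt}.

For (ii) let $m=C_1ne^{-ay_\delta}$, which is at least $n^{3/4}$ when
$y_\delta\le\log n$. Under $H_0$ the count has mean at most $m$, by \eqref{pbounds}. If
$\delta\ge C_2r_3$ with $C_2$ large, then $y_\delta+1+\log C_1<\log\min\{n,1/D\}$.
Under $H_1$ the mean is then at least $nC_1^{-1}e^{-\alpha(y_\delta+1)}\ge4m$. In
either case Chernoff's inequality bounds the error probability by
$e^{-m/3}\le C\delta_*^{8/3}$. This proves \eqref{errors}.

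Let $E_j$ be the event that the test at accuracy $\delta_j$ errs, in a case covered by
\eqref{errors}, at some $a\in\delta_j\mathbb Z\cap[\alpha_-,\alpha_+]$. At most five
values of $a$ are concerned, so $\PP(E_j)\le C(\delta_*/\delta_j)^{8/3}$. If none of
$E_4,\dots,E_j$ occurs, then
\begin{equation}
0\le\hat\alpha_j-\alpha\le\max\{2\delta_j,4C_2r\}.
\label{induct}
\end{equation}
This is clear for $j=3$. Assume it for $j-1$. Both candidates at step $j$ lie in
$\delta_j\mathbb Z$ and are at least $\alpha-2\delta_j$. Hence no candidate below
$\alpha$ is rejected, and $\hat\alpha_j\ge\alpha$. If $\delta_j<C_2r$, the upper bound
is inherited from step $j-1$. If $\delta_j\ge C_2r$, then
$\hat\alpha_{j-1}-\alpha\le4\delta_j$. Either this difference is already at most
$2\delta_j$, or one candidate lies in $[\alpha+\delta_j,\alpha+2\delta_j]$ and is
rejected. This proves \eqref{induct}.

The last index $j$ has $\delta_j<2\delta_*$. If $E_j$ is the first of the events to
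occur, the steps from $j$ on move the estimate by at most $4\delta_j$. Therefore
\[
\EE(\hat\alpha-\alpha)^2\le Cr^2+C\sum_{j:\,\delta_j\ge\delta_*}
\delta_j^2(\delta_*/\delta_j)^{8/3}\le Cr^2 .
\]

\medskip\noindent
{\bf Upper bound in Theorem \ref{theo2}.}
The bound $C(D^\beta+r_3)$ has just been proved. To obtain $C(D^\beta+r_0)$, run the
same search with $\delta_*=r_0$, replacing \eqref{test} as follows. Let
$h=1/(4N+4)$. For $y\in[0,1]$ let $\phi(y)$ be the minimum of $h$ and the distance from
$y$ to the set $\{0,1,\log T_1-u,\dots,\log T_N-u\}$. Then $\phi=h$ on a set of
measure at least $1/2$, and $\int\phi\,d\mu_+=0$.

The statistic $k^{-1}\sum_{y\in\Pi}(\phi'-b\phi)(y)$ has variance at most $4\Gamma/k$.
Its mean $\int\phi\,d\mu$ is nonnegative under \eqref{null} and at most
$-\delta h/(2\Gamma)$ under \eqref{alt}. Reject when it is below
$-\delta h/(4\Gamma)$. For $\delta\ge r_0$ the error probabilities are at most
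$CN^2/(k\delta^2)\le C(r_0/\delta)^2$. After the majority vote, \eqref{errors} holds
with $r=D^\beta+r_0$, and the rest of the proof is unchanged.

\medskip\noindent
{\bf Preparation for the lower bounds.}
From now on $\alpha=\alpha_-$ and $0<\delta<\min\{A,\alpha_+-\alpha_-\}$. Redefine
\[
u=\frac{\log(A/\delta)}{(\alpha+\delta)\beta},\qquad
k=300ne^{-\alpha u}\asymp n\delta^{1/\beta},
\]
and let
\[
g_i(y)=e^{-\alpha y-i\delta(y-u)_+},\qquad i=0,1 .
\]
After normalization $g_i$ satisfies \eqref{second} with index $\alpha+i\delta$. Since
$g_1/g_0$ is nonincreasing, both parents have $D_T\le T^{-\alpha}/(1-T^{-\alpha})$.
Thus $D_T\le D$ whenever $T^{-\alpha}\le D/2$.

If $\beta<\infty$ and $D>0$, take $\delta=cD^\beta$ with $c$ so small that
$e^{-\alpha u}\le D/2$. The two parents truncated at $T=e^u$ coincide. Hence
$\mathcal R_n\ge\mathcal R_n^*\ge cD^\beta/2$.

For the other terms we use the following reduction. Suppose that $\lambda_0,\lambda_1$
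are random intensities on $(0,\infty)$ with these properties:
\begin{enumerate}
\item[(A)] with probability at least $0.9$, $\lambda_i=300n\,g_iS_i1_{(0,\log T)}$,
where $T\in[e,\infty]$ has $D_T\le D$, and $S_i$ is a nonincreasing step function with
values in $[1/2,1]$ and at most $N-1$ jumps;
\item[(B)] the two Cox processes are at total variation distance at most $1/2$.
\end{enumerate}
Then $\mathcal R_n(N,D)\ge\delta/6$. Indeed, an intensity as in (A) is proportional to
the density of $\log X$ under a member of $\mathcal P(N,D)$, in which $T$ has weight at
least $1/2$. Its mass is at least $150ne^{-1/4}>100n$, so the process has at least $n$
points with probability at least $0.98$. Apply an estimator with maximal risk $R$ to
$n$ of the points chosen at random, and select the nearer of $\alpha$ and
$\alpha+\delta$. The two error probabilities sum to at most
$2(0.12+4R^2/\delta^2)$. By (B) they sum to at least $1/2$, so $R\ge\delta/6$. If the
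truncation points are nonrandom and common to $\lambda_0$ and $\lambda_1$, the same
bound holds for $\mathcal R_n^*$.

We also use the Hellinger bound: the squared total variation distance between two
Poisson processes is at most $\int(\sqrt{\lambda_0}-\sqrt{\lambda_1})^2$. For
$\lambda_i=300ng_i$ this integral is at most $Ck\delta^2$. Hence
$\mathcal R_n\ge\mathcal R_n^*\ge cn^{-1/(2+1/\beta)}$, which settles both theorems for
$N$ below any constant $N_0$. Both risks are nondecreasing in $N$, and
$\min\{r_0,r_1,r_2\}\ge c$ at $N=n$. We may therefore assume $N_0\le N\le n$, with
$N_0$ large.

\medskip\noindent
{\it Common construction.} Let
\[
J=\big\lceil\alpha^{-1}\log\min\{N^3,2/D\}\big\rceil,\qquad\mbox{so that}\qquad
1\le J\le C\min\{L,1/r_3\}.
\]
For $t=0,\dots,J-1$ divide the block $[u+t,u+t+1)$ into $m_t$ cells of width
$w=1/m_t$, and give each of them the drop $M=V_t/m_t$. The numbers $m_t$ and $V_t$ are
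chosen below. Let $G(y)$ be the sum of the drops of the cells lying entirely to the
left of $y$, and put $\lambda_*(y)=300ne^{-\alpha y-G(y)}$.

Set $\lambda_i=\lambda_*$ on $(0,u)$. On a cell with left end $y_0$ set
\[
\lambda_i(y)=\lambda_*(y)\,e^{-Z_i(y-y_0)},
\]
where $Z_i$ is the sum of a drift $i\delta$ and finitely many positive jumps,
independently over the cells. If $2/D\le N^3$, take $T=e^{u+J}$ and $\lambda_i=0$
beyond $u+J$. Otherwise take $T=\infty$ and
$\lambda_i(y)=\lambda_*(y)e^{-i\delta(y-u-J)}$ there. In both cases $D_T\le D$ and
\begin{equation}
\int_{u+J}^\infty(\sqrt{\lambda_0}-\sqrt{\lambda_1})^2\le Ck\delta^2/N^3 .
\label{tail}
\end{equation}
On $(0,\log T)$ the ratio $S_i=\lambda_i/(300ng_i)$ is a step function starting at 1.
At the end of a cell it is multiplied by $e^{Z_i(w)-M}$. So it is nonincreasing if
$Z_i(w)\le M$ in every cell, and it is then at least $\exp(-\sum_tV_t)$.

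\medskip\noindent
{\bf Lower bound in Theorem \ref{theo1}.}
Let $\delta=c_0\min\{r_1,r_2,r_3\}$ with $c_0$ small, and $d=\lceil L\rceil+3$. Then,
with $C$ independent of $c_0$,
\begin{equation}
k\delta^2d^3\le Cc_0^2N^3,\qquad k\delta^3d^5\le Cc_0^3N^3,\qquad \delta J\le Cc_0 .
\label{small}
\end{equation}
Choose
\[
V=\min\{\delta d^2,\alpha/16\},\qquad V_t=14\delta+Ve^{-\alpha t/2},\qquad
m_t=\big\lceil e\,(ke^{-\alpha t}V_t^2/d)^{1/3}\big\rceil,
\]
and use in each cell the processes \eqref{levy} with that cell's value of $M$. For
small $c_0$ we have $\sum_tV_t\le14\delta J+1/4\le\log2$. Every cell of block $t$
satisfies $14\delta w\le M\le1$ and
\[
\Lambda M^2\le ke^{-\alpha t}V_t^2/m_t^3\le d/e^3,
\]
so Proposition \ref{prop2} applies.

Since $V_t\le15\delta d^2$, the number of cells in block $t$ plus the expected number
of jumps inside them is at most
\[
m_t+\frac{64\,\delta d^2m_t}{V_t}\le\frac{79\,\delta d^2m_t}{V_t}
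\le6d^2+C\delta d^{5/3}(k/V)^{1/3}e^{-\alpha t/6}.
\]
The sum over $t$ is at most
\[
6Jd^2+C\max\{k\delta^2d^3,\ k\delta^3d^5\}^{1/3}\le N/20 .
\]
Here we used \eqref{small} with $c_0$ small, and $Jd^2\le CL^3$ with $N_0$ large.

In particular there are at most $N/20$ cells. By Markov's inequality, $S_i$ has at most
$N-1$ jumps with probability at least $0.95$. By Proposition \ref{prop2}(a),
$Z_i(w)\le M$ in all cells with probability at least $1-Ne^{-d}/20>0.99$. This gives
(A). The restrictions of each Cox process to $(0,u)$, to the individual cells and to
$[u+J,\infty)$ are independent. By Proposition \ref{prop2}(b), \eqref{tail} and
\eqref{small}, the total variation distance is at most $Ne^{-d}/20+Cc_0\le1/2$. This
gives (B), and so $\mathcal R_n(N,D)\ge\delta/6$.

\medskip\noindent
{\bf Lower bound in Theorem \ref{theo2}.}
Let $\delta=c_0\min\{r_0,r_3\}$, and take
\[
Z_i(y)=i\delta y,\qquad V_t=2\delta,\qquad
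m_t=\big\lceil(\alpha N/16)\,e^{-\alpha t/4}\big\rceil .
\]
The intensities are nonrandom and have the same truncation points. For $N_0$ large and
$c_0$ small, $\sum_tm_t\le J+N/2\le N-1$ and $\sum_tV_t=2\delta J\le\log2$. Hence (A)
holds. By \eqref{tail},
\[
\int(\sqrt{\lambda_0}-\sqrt{\lambda_1})^2
\le\sum_{t<J}\frac{ke^{-\alpha t}\delta^2}{m_t^2}+\frac{Ck\delta^2}{N^3}
\le\frac{Ck\delta^2}{N^2}\le Cc_0^2,
\]
which gives (B). Thus $\mathcal R_n^*(N,D)\ge\delta/6$. Together with the bound
$cD^\beta$, this completes the proofs of both theorems. \qed

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=1pt}
\item Aban, I.B., Meerschaert, M.M. and Panorska, A.K. (2006). Parameter estimation for
the truncated Pareto distribution. {\it J. Amer. Statist. Assoc.} 101, 270--277.
\item Beirlant, J., Fraga Alves, M.I., Gomes, M.I. and Meerschaert, M.M. (2014). Extreme
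value statistics for truncated Pareto-type distributions. arXiv:1410.4097.
\item Beirlant, J., Fraga Alves, M.I. and Gomes, M.I. (2016). Tail fitting for truncated
and non-truncated Pareto-type distributions. {\it Extremes} 19, 429--462.
\item Beirlant, J., Fraga Alves, I. and Reynkens, T. (2017). Fitting tails affected by
truncation. {\it Electron. J. Statist.} 11; arXiv:1606.02090.
\item Carpentier, A., Delattre, S., Roquain, E. and Verzelen, N. (2021). Estimating
minimum effect with outlier selection. {\it Ann. Statist.} 49; arXiv:1809.08330.
\item Carpentier, A. and Kim, A.K.H. (2015). Adaptive and minimax optimal estimation of
the tail coefficient. {\it Statist. Sinica} 25; arXiv:1309.2585.
\item Chakrabarty, A. and Samorodnitsky, G. (2012). Understanding heavy tails in a
bounded world or, is a truncated heavy tail heavy or not? {\it Stoch. Models} 28,
109--143.
\item Donoho, D.L. and Liu, R.C. (1991). Geometrizing rates of convergence, II.
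{\it Ann. Statist.} 19, 633--667.
\item Drees, H. (2001). Minimax risk bounds in extreme value theory. {\it Ann. Statist.}
29, 266--294.
\item Hall, P. and Welsh, A.H. (1984). Best attainable rates of convergence for estimates
of parameters of regular variation. {\it Ann. Statist.} 12, 1079--1084.
\item Hill, B.M. (1975). A simple general approach to inference about the tail of a
distribution. {\it Ann. Statist.} 3, 1163--1174.
\item Kroupa, P. and Weidner, C. (2003). Galactic-field initial mass functions of massive
stars. {\it Astrophys. J.} 598, 1076--1078.
\item Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm
of a regression function. {\it Probab. Theory Related Fields} 113, 221--253.
\item Novak, S.Y. (2014). Lower bounds to the accuracy of inference on heavy tails.
{\it Bernoulli} 20; arXiv:1403.3278.
\item Raschke, M. (2014). Modeling of magnitude distributions by the generalized
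truncated exponential distribution. arXiv:1405.5791.
\item Zou, J., Davis, R.A. and Samorodnitsky, G. (2017). Extreme value analysis without
the largest values: what can be done? arXiv:1712.07381.
\end{list}}

\end{document}
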